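# The Traveling Salesman Problem on Hyperfinite Graphs: Generalized Path Inequalities and an Approximation Scheme for Bounded Length Ratio

Claude

*Autonomous unpublished manuscript*

A class of graphs is *hyperfinite* if deleting an arbitrarily small fixed fraction of the nodes breaks each member into components of bounded size. Every subgraph-closed class with strongly sublinear separators has this property. We generalize the *path* inequalities of the graphical traveling salesman polyhedron by allowing arbitrary two-terminal graphs in place of the paths. On every hyperfinite class and for every $\varepsilon>0$, these inequalities and their one-terminal counterparts, restricted to bounded order, describe the polyhedron of an $n$-node graph to within $\varepsilon n$ in the $\ell_1$ norm. When the ratio of the largest to the smallest edge length is bounded, they give a bound within a factor $1-\varepsilon$ of the optimum, and the problem has an efficient polynomial-time approximation scheme. This covers the 1-planar graphs and the subgraphs of the three-dimensional grid, for which, to our knowledge, no scheme was known even with unit lengths. Without a bound on the length ratio, 1-planar graphs admit no scheme unless P = NP.

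*Key words*: traveling salesman problem; graphical relaxation; path inequality; separator; approximation scheme

*MSC subject classification*: Primary: 90C57; secondary: 68W25, 90C27

**1. Introduction.** Naddef and Rinaldi [27] call the path, wheelbarrow, and bicycle inequalities "a huge and natural generalization" of the comb inequalities. They prove that these inequalities, introduced by Cornuéjols et al. [10], define facets of the symmetric traveling salesman polytope. They also recall that no known class does better in the comparison of Goemans [16]. That comparison measures how far a class can raise the subtour bound. A cutting plane method depends on a different quantity: the gap that is left afterwards.

We show that, once its paths may be replaced by other small graphs, the path construction leaves almost no gap on any graph with small separators. The results hold for every hyperfinite class of graphs (Definition 1.1) and every $\varepsilon>0$.

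First, two explicit families of inequalities, each member supported on the edges at a bounded number of nodes, describe the graphical traveling salesman polyhedron to within $\varepsilon n$ (Theorem 4.1 and Corollary 4.1). For edge lengths in a fixed interval $[1,\rho]$, they give at least $1-\varepsilon$ times the optimum.

Second, for such lengths a tour within a factor $1+\varepsilon$ of the optimum can be found in polynomial time, with an exponent that does not depend on $\varepsilon$, on $\rho$, or on the class (Theorem 5.1).

Approximation schemes for the traveling salesman problem are known for planar graphs (Grigni et al. [17] for unit lengths, Arora et al. [4] and Klein [23] for arbitrary lengths) and for graphs with an excluded minor (Demaine et al. [11], Borradaile et al. [6]). They are also known for Euclidean spaces of fixed dimension (Arora [3], Mitchell [26]) and for doubling metrics (Bartal et al. [5]). The 1-planar graphs and the subgraphs of the three-dimensional grid are hyperfinite, but they exclude no minor and their shortest path metrics have unbounded doubling dimension. For unit lengths on arbitrary graphs, the best ratio we know of is slightly below $4/3$; it is due to Buhai, Steurer, and Svensson (see [29, Appendix C]).

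For problems with local constraints, small separators have yielded approximation schemes since Lipton and Tarjan [24]; see Har-Peled and Quanrud [20] and Romero et al. [28] for general results of this kind. Tours resist the method because parity acts over long distances. Deleting one edge of a cycle almost doubles the length of a shortest tour. The schemes of [11, 23] therefore contract a few edges, instead of deleting them, until the treewidth is bounded. On hyperfinite classes this can be impossible (Proposition 6.2). We show that what survives is a Chinese postman problem, whose odd cut constraints are generalized path inequalities.

Inequalities obtained from small shrunk graphs have been used by Christof and Reinelt [9] and by Applegate et al. [2], and Carr [8] separates classes of bounded size in polynomial time. Our contribution here is a guarantee on the resulting bound. Bounded size matters, since separating all comb inequalities is NP-hard (Finet and Drouin-Touchette [15]).

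Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and with lengths $c\in\mathbb R^E_+$. We write $\delta(U)$ for the set of edges with exactly one end in $U$, and $x(F)$ for $\sum_{e\in F}x_e$. As in [27], a *walk* is a multiset of edges that connects all nodes and gives every node an even degree. The least length of a walk is $\operatorname{opt}(G,c)$. For $n\ge3$ it equals the least length of a Hamiltonian cycle in the shortest path metric of $(G,c)$.

The convex hull of the multiplicity vectors of the walks is $\mathrm{GTSP}(G)$, written $\mathrm{GTSP}(p)$ for the complete graph on $p$ nodes. This polyhedron is full-dimensional and is closed under the addition of nonnegative vectors [10].

**Definition 1.1.** A set $X\subseteq V$ is an *$s$-separator* if every component of $G-X$ has at most $s$ nodes. A class $\mathcal G$ is *hyperfinite*, with *modulus* $\sigma$, if for every $\gamma>0$ each $n$-node graph of $\mathcal G$ has a $\sigma(\gamma)$-separator with at most $\gamma n$ nodes.

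The term is taken from Elek [14]. We assume no bound on the degrees and no closure property. If a subgraph-closed class has balanced separators of size $O(n^{1-\beta})$ for some $\beta>0$, then the recursion of [24] shows that it is hyperfinite with $\sigma(\gamma)=O(\gamma^{-1/\beta})$. These are exactly the classes of polynomial expansion (Dvořák and Norin [12]). They include the graphs drawn with a bounded number of crossings per edge (Grigoriev and Bodlaender [18]), and the subgraphs of grids and of nearest neighbor graphs in any fixed dimension (Miller et al. [25]).

For a node set $T$ of a multigraph, a *$T$-join* is an edge set whose nodes of odd degree are exactly those of $T$. We use the following theorem.

**Theorem 1.1 (Edmonds and Johnson [13]).** *If a multigraph with nonnegative edge lengths $\lambda$ has a $T$-join, then a shortest one can be found in polynomial time, and its length is*
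$$\min\{\lambda y\mid y\ge0,\ y(\delta(U))\ge1\text{ whenever }|U\cap T|\text{ is odd}\}.$$

An algorithm is called *efficient* if its running time is a fixed polynomial in the input size, multiplied by a constant that depends on the modulus and on the accuracy and length parameters. For given parameters, our algorithms use only finitely many values of the modulus.

We define the inequalities in §2 and prove the separator theorem on which everything rests in §3. The polyhedral results follow in §4 and the approximation scheme in §5. In §6 we show that several natural strengthenings are false.

**2. The generalized path inequalities.** A long path is cheap to cover if a walk passes through it, and expensive if the walk must leave on the side where it entered. This is the only property of paths that the path inequalities use.

**Definition 2.1.** A *strand* is a nonempty proper subset $Q$ of $V$ that induces a connected subgraph. Let $E_Q$ be the set of edges with at least one end in $Q$, and let $c_Qx=\sum_{e\in E_Q}c_ex_e$. A *cover* of $Q$ is a multiset $F$ of edges of $E_Q$ in which every node of $Q$ has even degree and is joined by a path to a node outside $Q$. Let $\mu(Q)$ be the least length of a cover. The *strand inequality* of $Q$ is
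$$c_Qx\ge\mu(Q), \tag{1}$$
and its *order* is $|Q|$.

Suppose that the neighbors of $Q$ lie in two disjoint subsets $Y$ and $Z$ of $V\setminus Q$, the *sides*, each of which contains a neighbor. A cover is *even* or *odd* according to the number of its edges between $Q$ and $Y$, counted with multiplicity. Every cover has an even number of edges in $\delta(Q)$, so $Z$ gives the same parity.

Adding a path from $Y$ to $Z$ through $Q$ changes the parity of a cover. Hence both kinds exist. If $\mu^0(Q)$ and $\mu^1(Q)$ are the least lengths of an even and of an odd cover, then
$$\lambda(Q):=|\mu^0(Q)-\mu^1(Q)|\le(|Q|+1)\max_e c_e\le2|Q|\max_e c_e. \tag{2}$$
We call $Q$ *odd* if $\mu^1(Q)<\mu^0(Q)$, and *even* otherwise. A shortest cover with the parity of $Q$ has length $\mu(Q)$. A shortest cover with the other parity has length $\mu(Q)+\lambda(Q)$.

**Definition 2.2.** A *configuration* is a partition of $V$ into nonempty sets $Y,Z,Q_1,\dots,Q_k$ such that

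(i) $Q_1,\dots,Q_k$ are the components of $G-(Y\cup Z)$;

(ii) no edge joins $Y$ to $Z$;

(iii) each $Q_i$ is adjacent to exactly one component of $G[Y]$ and exactly one component of $G[Z]$.

Suppose that, for the sides $Y$ and $Z$, every $\lambda(Q_i)$ is positive and the number of odd strands $Q_i$ is odd. The *generalized path inequality* of the configuration is
$$\sum_{i=1}^k\frac{c_{Q_i}x-\mu(Q_i)}{\lambda(Q_i)}\ge1, \tag{3}$$
and its *order* is $\sum_i|Q_i|$.

**Theorem 2.1.** *The inequalities* (1) *and* (3) *are valid for* $\mathrm{GTSP}(G)$.

*Proof.* The restriction of a walk to $E_Q$ is a cover of $Q$. This proves (1) and shows that every term of (3) is nonnegative. A walk has an even number of edges in $\delta(Y)$, so it induces an odd cover on an even number of the $Q_i$. Since an odd number of the $Q_i$ are odd, some $Q_i$ receives a cover of the parity opposite to its own. Its term is at least 1. □

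**Remark 2.1.** Let $G$ consist of an odd number $k$ of paths between two nodes $Y$ and $Z$, with $n_i\ge2$ inner nodes on the $i$th path and with unit lengths. Then $\mu^1(Q_i)=n_i+1$ and $\mu^0(Q_i)=2n_i$. With $\eta_i=1/(n_i-1)$, inequality (3) becomes
$$\sum_i\eta_i\,x(E_{Q_i})\ge k+1+2\sum_i\eta_i .$$
This is the simple $k$-path inequality [27, Definition 2.5] on its skeleton.

**Remark 2.2.** For fixed $q$ and given $c$, there are $O(n^q)$ inequalities (1) and (3) of order at most $q$. Indeed, the set $\bigcup Q_i$ determines the strands. By (iii) and the connectivity of $G$, its complement has at most $2q$ components to be shared between $Y$ and $Z$.

The coefficients can be found by enumeration. A shortest cover needs each edge at most twice, and it needs only a shortest edge from each node of $Q$ to each side (or to $V\setminus Q$, in the case of (1)). This leaves $2^{O(q^2)}$ candidates.

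**3. The two-sided separators.** To apply (3), we need separators whose remaining components have at most two sides.

**Definition 3.1.** The *hubs* of a set $X\subseteq V$ are the components of $G[X]$. An $s$-separator $X$ is *two-sided* if every component of $G-X$ is adjacent to at most two hubs.

We show that hyperfinite classes have small two-sided separators. There are analogous facts in ergodic theory. Almost every component of a locally finite, hyperfinite, measure-preserving graph has at most two ends (Adams [1]), and in the one-ended case there are tilings with a connectivity property (Bowen et al. [7]). We need a finite and algorithmic statement without a degree bound, and we prove it directly.

**3.1. Finding ordinary separators.** The second half of the next proof is the usual greedy partition of a graph of bounded degree (see Hassidim et al. [21]).

**Lemma 3.1.** *For every hyperfinite class $\mathcal G$ and every $\gamma\in(0,1]$ there is an integer $\sigma^*(\gamma)$ such that, in each $n$-node graph of $\mathcal G$, a $\sigma^*(\gamma)$-separator with at most $\gamma n$ nodes can be found efficiently.*

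*Proof.* Let $a=\sigma(\gamma/8)$. Minimize $\sum_v y_v$ subject to $y\ge 0$, $t\ge0$, and
$$t_{uv}+y_u+y_v\ge1\quad(uv\in E),\qquad t(\delta(v))\le a\quad(v\in V).$$
An $a$-separator and the edges that avoid it give a feasible solution, so the optimum is at most $\gamma n/8$. Put into $X$ the nodes with $y_v\ge1/4$ in an optimal solution. There are at most $\gamma n/2$ of them. Every remaining edge has $t_e>1/2$, so the remaining graph $H$ has maximum degree at most $2a$.

Let $\gamma'=\gamma^2/(64a)$ and $\sigma^*(\gamma)=\sigma(\gamma')$. For the analysis, fix a $\sigma(\gamma')$-separator $X'$ of $G$ with at most $\gamma'n$ nodes.

Suppose that $H$ has more than $\gamma n/4$ nodes. The components of $H-X'$ then have at least $\gamma n/8$ nodes in all, and the sizes of their neighborhoods in $H$ sum to at most $2a\gamma'n=\gamma^2n/32$. Hence $H$ has a connected set $Q$ with at most $\sigma^*(\gamma)$ nodes and at most $\gamma|Q|/4$ neighbors. As the degrees are bounded, such a set can be found efficiently. Add its neighbors in $H$ to $X$, delete them and $Q$ from $H$, and repeat.

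When at most $\gamma n/4$ nodes are left, add them to $X$. Now $|X|\le\gamma n/2+\gamma n/4+\gamma n/4$, and the components of $G-X$ are the sets $Q$ that were found. □

**3.2. Shortening a tree.** The main step concerns a tree that contains a separator. If its long unbranched parts have many shortcuts, it can be shortened. If they have few, the graph around them can be cut into two-sided pieces.

**Lemma 3.2.** *Let $r\ge2$ and $s\ge1$ be integers. Let $S$ be a subtree of $G$ whose node set is an $s$-separator, and let $R\subseteq V(S)$ satisfy $1\le|R|\le n/(r^2s)$. One of the following can be found in polynomial time:*

(a) *a subtree of $G$ that contains $R$ and has at most $|V(S)|-n/r$ nodes;*

(b) *a nonempty two-sided $r^3s$-separator with at most $46n/r$ nodes.*

*Proof.* Put $D=rs$, so that $|R|D\le n/r$. The *trunk* is the smallest subtree of $S$ that contains $R$. We may assume that fewer than $n/r$ nodes of $S$ lie outside the trunk, since otherwise the trunk satisfies (a).

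The *foot* of a node of $S$ is the trunk node nearest to it in $S$. For a set $U$ of trunk nodes, let $\widehat U$ be the set of nodes of $S$ whose foot is in $U$. If $U$ is connected in the trunk, then $\widehat U$ is connected in $S$.

A trunk node is *special* if it belongs to $R$ or has degree at least 3 in the trunk. All leaves of the trunk are in $R$, so there are at most $2|R|$ special nodes. The other trunk nodes form at most $2|R|$ paths, called *arcs*, each attached to a special node at both ends.

Starting from one end, cut every arc into *blocks* of $D$ nodes, leaving fewer than $D$ nodes at the other end. Two blocks are *consecutive* if a trunk edge joins them. A block $B$ is *inner* if two blocks are consecutive to it, and then $B^+$ denotes the union of the three. The number of trunk nodes outside the inner blocks is at most
$$2|R|+2|R|(3D-1)\le6n/r. \tag{4}$$

A *piece* is a component of $G-V(S)$. A *link* is a path of $G$, possibly a single edge, that joins two nodes of $S$ and has no inner node in $S$. Its inner nodes lie in one piece, so there are at most $s$ of them. An inner block $B$ is *bad* if some link has one end in $\widehat B$ and the other end outside $\widehat{B^+}$. The other inner blocks are *good*. Let $b$ be the number of bad blocks.

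**Claim 3.1.** *If $bD\ge36n/r$, then a tree as in* (a) *can be found.*

*Proof.* For each bad block $B$, fix a link $L_B$ that makes it bad, and let $v_B\notin B^+$ be the foot of its far end. Draw an arrow from $B$ to another bad block $C$ if $B\subseteq C^+\setminus C$ or $v_B\in C^+\setminus C$. At most four arrows leave each block. Every subgraph of the underlying graph therefore has a node of degree at most 8, and a greedy choice gives a family $\mathcal B$ of at least $b/9$ bad blocks with no arrows between them.

Let $F$ be the union of the sets $B^+\setminus B$ over $B\in\mathcal B$. For every $B\in\mathcal B$, the set $F$ avoids both $B$ and $v_B$. Call the components of $F$ in the trunk *gaps*, and the components of $S-\widehat F$ *islands*. A gap has at least $D$ nodes, all of degree 2 in the trunk, and it joins two islands. With the islands as nodes and the gaps as edges, we obtain a tree.

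For $B\in\mathcal B$, the set $\widehat B$ is an island and $L_B$ joins it to another island. Thus the links $L_B$ form a loopless multigraph on the islands with at least $|\mathcal B|$ nonisolated nodes. This multigraph contains a forest of $t\ge|\mathcal B|/2\ge b/18$ links. Extend the forest by gaps to a spanning tree on the islands. Exactly $t$ gaps are left out.

The islands, the gaps that are used, and the $t$ links form a connected subgraph of $G$ that contains $R$. Since $s\le D/2$, its number of nodes is at most
$$|V(S)|-tD+ts\le|V(S)|-bD/36\le|V(S)|-n/r.$$
Any spanning tree of it satisfies (a). □

*End of proof of Lemma 3.2.* Assume now that $bD<36n/r$. Mark all trunk nodes outside the good blocks, and mark every $r$th block of each arc. By (4), at most $(6+36+1)n/r$ nodes are marked.

A *run* is the union $P$ of a maximal sequence of consecutive unmarked blocks. It has fewer than $rD$ nodes, its blocks are good, and it lies between two marked blocks $B'$ and $B''$. Its *territory* consists of $\widehat P$ and of all pieces with a neighbor in $\widehat P$.

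**Claim 3.2.** *The territory of $P$ is connected, and all its neighbors lie in $\widehat{B'}\cup\widehat{B''}$. Distinct runs have disjoint territories.*

*Proof.* Connectivity follows from that of $\widehat P$. Let $v$ be a node outside the territory and adjacent to it. Then $v$ lies in $S$, because distinct pieces are not adjacent and every piece adjacent to $\widehat P$ is in the territory. A link joins $v$ to $\widehat P$, either directly or through a piece. The blocks of $P$ are good, so $v\in\widehat{B'}\cup\widehat{B''}$. In particular, a piece of the territory has no neighbor whose foot lies in another run. This gives disjointness. □

Now mark also every run whose territory has more than $r^2D$ nodes. There are at most $n/(r^2D)$ such runs, so at most $n/r$ further nodes are marked. Let $M$ be the set of marked nodes and put $X=\widehat M$. Counting the nodes outside the trunk as well, we have $|X|\le45n/r$.

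Every hub of $X$ contains a special node or a whole block, because the nodes left over at the end of an arc are attached to a special node. The number of hubs is therefore at most
$$2|R|+n/D\le2n/(rs). \tag{5}$$

By Claim 3.2, the territory of an unmarked run is a component of $G-X$. It has at most $r^2D=r^3s$ nodes. It is adjacent to at most two hubs, since $\widehat{B'}$ and $\widehat{B''}$ are connected subsets of $X$. These territories contain all of $V(S)\setminus X$, so every other component of $G-X$ is a piece.

As long as one of the latter components is adjacent to three or more hubs, add it to $X$. This merges those hubs and leaves the other components of $G-X$ unchanged. Each step adds at most $s$ nodes and lowers the number of hubs by at least 2. By (5), at most $n/r$ nodes are added in all. The final set contains $R$ and satisfies (b). □

**Theorem 3.1.** *For every hyperfinite class $\mathcal G$ and every $\varepsilon>0$ there is an integer $s$ such that each connected $n$-node graph of $\mathcal G$ has a nonempty two-sided $s$-separator with at most $\max\{1,\varepsilon n\}$ nodes. Such a separator can be found efficiently.*

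*Proof.* Assume $\varepsilon\le1$ and let $r=\lceil46/\varepsilon\rceil$. Put $s_0=1$ and, for $i=1,\dots,r$,
$$\gamma_i=\frac1{r^3s_{i-1}},\qquad s_i=\max\{s_{i-1},\sigma^*(\gamma_i)\}.$$
Let $s=r^3s_r$. By Lemma 3.1, compute for each $i$ an $s_i$-separator $X_i$ with at most $\gamma_in$ nodes. If $X_r$ is empty, then $n\le s_r$ and any single node will do. Otherwise the sets $R_i=X_i\cup\dots\cup X_r$ are nonempty, and
$$|R_i|\le r\gamma_in=n/(r^2s_{i-1}).$$

Let $S_0$ be a spanning tree of $G$. At stage $i$ we have a tree $S_{i-1}$ that contains $R_i$ and whose node set is an $s_{i-1}$-separator, and we apply Lemma 3.2. In case (b) we are done.

In case (a) we obtain a tree $S_i$ that contains $R_i$. It contains both $X_i$ and, if $i<r$, the set $R_{i+1}$, so the next stage can begin. Case (a) removes at least $n/r$ nodes and leaves a nonempty tree. Hence it cannot occur at all $r$ stages. □

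**Remark 3.1.** If $\sigma(\gamma)$ is polynomial in $1/\gamma$, then so is $\sigma^*(\gamma)$, and the proof gives $s\le\exp\exp O(1/\varepsilon)$.

**4. The strength of the inequalities.** Let $X$ be a nonempty two-sided $s$-separator, and let $\mathcal Q$ be the set of components of $G-X$. The members of $\mathcal Q$ are strands with pairwise disjoint edge sets $E_Q$.

Define a multigraph $\Gamma$ whose nodes are the hubs. It has one edge for each $Q\in\mathcal Q$ adjacent to two hubs. We take these two hubs as the sides of $Q$ and give the edge the length $\lambda(Q)$. Let $O$ be the set of edges of $\Gamma$ that are odd strands, and let $T$ be the set of hubs of odd degree in $O$. Then $O$ is a $T$-join. Let $\tau$ be the length of a shortest $T$-join, and put
$$\Phi=\sum_{Q\in\mathcal Q}\mu(Q)+\tau.$$

**Lemma 4.1.** *If $c\in[0,1]^E$, then*
$$\Phi\le\operatorname{opt}(G,c)\le\Phi+2(|X|-1).$$

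*Proof.* A walk induces a cover on each $Q\in\mathcal Q$. Let $A$ be the set of edges of $\Gamma$ that receive an odd cover. The walk has an even number of edges leaving each hub, and a strand adjacent to only one hub contributes an even number of them. Hence every hub has even degree in $A$, and $A\mathbin\triangle O$ is a $T$-join. Each strand $Q$ in this join has a cover of length at least $\mu(Q)+\lambda(Q)$. This proves the first inequality.

Conversely, let $J$ be a shortest $T$-join. Choose a shortest odd cover for each edge of $J\mathbin\triangle O$ and a shortest even cover for each other edge of $\Gamma$. Choose a shortest cover for each strand adjacent to only one hub. The sum of these covers has length $\Phi$. In it, every node outside $X$ has even degree and is connected to $X$. Since $J\mathbin\triangle O$ has even degrees, each hub contains an even number of nodes of odd degree.

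Take a spanning tree of each hub, and within it the edge set that corrects these parities. Add the edges of this set once and the other tree edges twice. If there are $h$ hubs, this adds at most $2(|X|-h)$ edges. All degrees are now even and there are at most $h$ components. Adding at most $h-1$ edges of $G$, twice each, produces a walk. □

**4.1. The graphical case.**

**Theorem 4.1.** *For every hyperfinite class $\mathcal G$ and every $\varepsilon>0$ there is an integer $q$ with the following property. Let $G\in\mathcal G$ be connected, with $n\ge2$ nodes, and let $c\in[0,1]^E$. If $x\ge0$ satisfies all inequalities* (1) *and* (3) *of order at most $q$ built from $c$, then*
$$cx\ge\operatorname{opt}(G,c)-\varepsilon n.$$

*Proof.* By Theorem 3.1, take a two-sided $s$-separator $X$ with $0\le|X|-1\le\varepsilon n/4$. Let $r=\lceil4/\varepsilon\rceil$ and $q=rs$. By (1), the excess $e_Q=c_Qx-\mu(Q)$ is nonnegative for every $Q\in\mathcal Q$. For each edge $Q$ of $\Gamma$, put
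$$y_Q=\begin{cases}e_Q/\lambda(Q)+1/r&\text{if }\lambda(Q)>0,\\ 1&\text{if }\lambda(Q)=0.\end{cases}$$

We show that $y(\delta(U))\ge1$ for every set $U$ of hubs with $|U\cap T|$ odd. This is immediate if the cut has at least $r$ edges or has an edge with $\lambda(Q)=0$.

Otherwise, let $Y$ be the union of the hubs in $U$ and of the strands adjacent only to such hubs. Define $Z$ in the same way from the hubs outside $U$. Distinct hubs are not adjacent, and neither are distinct members of $\mathcal Q$. Hence $Y$, $Z$, and the strands in $\delta(U)$ form a configuration, of order at most $rs$. The number of its odd strands is $|O\cap\delta(U)|$, which has the parity of $|U\cap T|$. So (3) applies and gives $y(\delta(U))\ge1$.

By Theorem 1.1 and (2),
$$\tau\le\lambda y\le\sum_{Q\in\mathcal Q}e_Q+\frac{2n}r.$$
Together with Lemma 4.1, this yields
$$cx\ge\sum_{Q\in\mathcal Q}\bigl(\mu(Q)+e_Q\bigr)\ge\Phi-\frac{2n}r\ge\operatorname{opt}(G,c)-\varepsilon n.\qquad\square$$

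If $c\in[1,\rho]^E$, then $\operatorname{opt}(G,c)\ge n$. Applying the theorem to $c/\rho$ and $\varepsilon/\rho$ gives
$$cx\ge(1-\varepsilon)\operatorname{opt}(G,c), \tag{6}$$
with $q$ now depending also on $\rho$. By Remark 2.2, this bound comes from an explicit linear program of polynomial size in the edge variables. No separator is needed to write it down.

The theorem also has a form that does not refer to an objective function. Let $P_q(G)$ be the set of nonnegative vectors that satisfy the inequalities (1) and (3) of order at most $q$ for all choices of nonnegative lengths. By Theorem 2.1, it contains $\mathrm{GTSP}(G)$.

**Corollary 4.1.** *With $G$, $\varepsilon$, and $q$ as in Theorem 4.1, for every $x\in P_q(G)$ there is a $z\ge0$ with $z(E)\le\varepsilon n$ and $x+z\in\mathrm{GTSP}(G)$.*

*Proof.* Otherwise some vector $c\ne0$ strictly separates the compact convex set $\{x+z\mid z\ge0,\ z(E)\le\varepsilon n\}$ from $\mathrm{GTSP}(G)$, taking its larger values on the latter. Since $\mathrm{GTSP}(G)$ is closed under the addition of nonnegative vectors, $c\ge0$. Scale $c$ so that its largest entry is 1. Then $cx+\varepsilon n<\operatorname{opt}(G,c)$, contrary to Theorem 4.1. □

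**4.2. The complete graph.** Given a partition of $V$ into $p$ classes, the *zero-lifting* of an inequality on the complete graph $K_p$ is an inequality on $K_n$ with the same right-hand side. An edge between two classes gets the coefficient of the corresponding edge of $K_p$, and an edge inside a class gets the coefficient zero [27, §3]. If the original inequality is valid for $\mathrm{GTSP}(p)$, every Hamiltonian cycle of $K_n$ satisfies its zero-lifting.

**Theorem 4.2.** *For every hyperfinite class $\mathcal G$, every $\rho\ge1$, and every $\varepsilon>0$ there is an integer $p_0$ with the following property. Let $d$ be the shortest path metric of a connected graph $G\in\mathcal G$ with $n\ge3$ nodes and lengths $c\in[1,\rho]^E$. Let $x\ge0$ be a vector on the edges of $K_n$ that satisfies the zero-liftings of the facet-defining inequalities of $\mathrm{GTSP}(p)$, $2\le p\le p_0$, for all partitions with at most two nonsingleton classes. Then $dx$ is at least $1-\varepsilon$ times the length of a shortest Hamiltonian cycle.*

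*Proof.* Take $q$ as in (6) and $p_0=q+2$. Route each amount $x_{uv}$ along a shortest path of $G$ from $u$ to $v$, and let $x'\in\mathbb R^E_+$ be the total load. Then $cx'=dx$. By (6), it suffices to show that $x'$ satisfies each inequality (1) or (3) of order at most $q$.

Write such an inequality as $fx'\ge f_0$, with $f\ge0$. In the case of (1), shrink $V\setminus Q$ to a node. In the case of (3), shrink each of $Y$ and $Z$ to a node. The resulting multigraph $\bar G$ has $p\le p_0$ nodes, and the proof of Theorem 2.1 shows that all its walks have $f$-length at least $f_0$.

Let $\bar f$ be the shortest path distance in $\bar G$ with respect to $f$. Then $\bar f\xi\ge f_0$ is valid for $\mathrm{GTSP}(p)$. By hypothesis, the vector $\bar x$ obtained by shrinking $x$ belongs to $\mathrm{GTSP}(p)$. Each routing path has $f$-length at least the $\bar f$-distance between the images of its ends. Hence $fx'\ge\bar f\bar x\ge f_0$. □

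**5. The approximation scheme.** The linear program of Theorem 4.1 has a size whose exponent depends on $\varepsilon$. Computing the separator avoids this dependence and also produces a tour.

**Theorem 5.1.** *For every hyperfinite class $\mathcal G$ and every $\varepsilon>0$ there is an efficient deterministic algorithm that, given a connected $n$-node graph $G\in\mathcal G$ with nonnegative rational lengths $c$, finds a walk of length at most*
$$\operatorname{opt}(G,c)+\varepsilon n\max_ec_e.$$
*Consequently, for every fixed $\rho$, the traveling salesman problem on the graphs of $\mathcal G$ with lengths in $[1,\rho]$ has an efficient polynomial-time approximation scheme.*

*Proof.* Scale the lengths into $[0,1]$, with largest entry 1 unless $c=0$. By Theorem 3.1, compute a two-sided $s$-separator $X$ with $0\le|X|-1\le\varepsilon n/2$. Find the shortest covers of its strands as in Remark 2.2, and find a shortest $T$-join of $\Gamma$ by Theorem 1.1. The proof of Lemma 4.1 then constructs a walk of length at most $\Phi+\varepsilon n\le\operatorname{opt}(G,c)+\varepsilon n$.

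For the last assertion, replace $\varepsilon$ by $\varepsilon/\rho$ and use $\operatorname{opt}(G,c)\ge n$. □

The algorithm also computes the lower bound $\Phi$, so it certifies the quality of its own output.

**6. Limits of the results.** Karpinski and Schmied [22] prove that, for some constant $\alpha>1$, it is NP-hard to approximate the problem within a factor $\alpha$ on cubic graphs with unit lengths. Hyperfiniteness therefore cannot be replaced by bounded degree in Theorem 5.1, unless P = NP.

The next proposition shows that Theorem 4.2 needs both of its nonsingleton classes, that is, the two sides of the path inequality.

**Proposition 6.1.** *Fix $q$. Consider the cut inequalities $x(\delta(U))\ge2$ together with all inequalities that are valid after all but at most $q$ nodes are shrunk into a single node. On planar graphs with unit lengths, the integrality ratio of this relaxation has supremum at least $4/3$.*

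*Proof.* Join two nodes by three paths of $L>2q+2$ edges each. By Remark 2.1, every walk has length at least $4L-2$. Let $x_e=2$ on the first $q$ and the last $q$ edges of each path, and let $x_e=1$ elsewhere. Then $x$ satisfies the cut inequalities and $x(E)=3L+6q$.

Let $B$ be a set of at most $q$ nodes, and shrink its complement. If a component of $G[B]$ contains one of the two branch nodes, then all its incident edges have value 2. Any other component is a subpath that forms a cycle with the shrunk node. Hence the shrunk vector dominates a walk. Now let $L$ tend to infinity. □

For a connected cubic graph $H$ with $m$ nodes, let $H^*$ be obtained by replacing every edge by a path of $2m$ edges. It has $n=3m^2-m/2$ nodes. In a generic straight-line drawing of $H$, each edge is crossed fewer than $2m$ times. Thus $H^*$ is 1-planar, and these graphs form a hyperfinite class.

**Proposition 6.2.** *There are a constant $\varepsilon>0$ and an infinite sequence of 1-planar graphs in which contracting any $\varepsilon n$ edges leaves treewidth $\Omega(\sqrt n)$.*

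*Proof.* Take cubic expanders $H$, whose treewidth is at least $\beta m$ for a constant $\beta>0$ (see Grohe and Marx [19]). A set of $\varepsilon n$ edges of $H^*$ contains at most $3\varepsilon m/2$ of the subdivision paths entirely. Deleting the ends of these paths from $H$ leaves a minor of the contracted graph, with treewidth at least $(\beta-3\varepsilon)m$. Take $\varepsilon=\beta/6$. □

**Proposition 6.3.** *Unless* P = NP, *there is no polynomial-time approximation scheme for $n$-node 1-planar graphs of maximum degree 3 with lengths in $\{1,\dots,n\}$.*

*Proof.* On each subdivision path of $H^*$, give one edge the length $m^2$ and the others the length 1. Let $w\ge m$ be the optimum for $H$ with unit lengths. Following an optimal walk of $H$, and using every short edge once or twice, gives a walk of $H^*$ of length at most $m^2w+6m^2$.

Conversely, contracting the short edges turns a walk of $H^*$ of length $\ell$ into a walk of $H$ of length at most $\ell/m^2$. A $(1+\varepsilon)$-approximation for $H^*$ therefore gives a $(1+\varepsilon)(1+6/m)$-approximation for $H$. The assertion follows from [22]. □

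**7. Conclusions.** On a hyperfinite class with lengths of bounded ratio, the traveling salesman problem reduces, up to an arbitrarily small error, to problems of bounded size coupled by one $T$-join. Strand inequalities account for the small problems, and generalized path inequalities account for the coupling.

The order that our proof requires is doubly exponential in $1/\varepsilon$ even for a polynomial modulus, and we do not know whether a polynomial order is enough. We have also not determined which generalized path inequalities define facets. The composition and lifting techniques used in [27] seem the natural tools for that question.

## References

[1] Adams, S. 1990. Trees and amenable equivalence relations. *Ergodic Theory Dynam. Systems* **10** 1–14.

[2] Applegate, D., R. Bixby, V. Chvátal, W. Cook. 2001. TSP cuts which do not conform to the template paradigm. *Computational Combinatorial Optimization, Lecture Notes in Computer Science*, Vol. 2241. Springer, Berlin, 261–303.

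[3] Arora, S. 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* **45** 753–782.

[4] Arora, S., M. Grigni, D. Karger, P. Klein, A. Woloszyn. 1998. A polynomial-time approximation scheme for weighted planar graph TSP. *Proc. 9th SODA*, 33–41.

[5] Bartal, Y., L.-A. Gottlieb, R. Krauthgamer. 2016. The traveling salesman problem: Low-dimensionality implies a polynomial time approximation scheme. *SIAM J. Comput.* **45** 1563–1581.

[6] Borradaile, G., H. Le, C. Wulff-Nilsen. 2017. Minor-free graphs have light spanners. *Proc. 58th FOCS*, 767–778.

[7] Bowen, M., G. Kun, M. Sabok. 2021. Perfect matchings in hyperfinite graphings. arXiv:2106.01988.

[8] Carr, R. 2004. Separation algorithms for classes of STSP inequalities arising from a new STSP relaxation. *Math. Oper. Res.* **29** 80–91.

[9] Christof, T., G. Reinelt. 1996. Combinatorial optimization and small polytopes. *TOP* **4** 1–53.

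[10] Cornuéjols, G., J. Fonlupt, D. Naddef. 1985. The traveling salesman problem on a graph and some related integer polyhedra. *Math. Programming* **33** 1–27.

[11] Demaine, E. D., M. Hajiaghayi, K. Kawarabayashi. 2011. Contraction decomposition in $H$-minor-free graphs and algorithmic applications. *Proc. 43rd STOC*, 441–450.

[12] Dvořák, Z., S. Norin. 2016. Strongly sublinear separators and polynomial expansion. *SIAM J. Discrete Math.* **30** 1095–1101.

[13] Edmonds, J., E. L. Johnson. 1973. Matching, Euler tours and the Chinese postman. *Math. Programming* **5** 88–124.

[14] Elek, G. 2007. The combinatorial cost. *Enseign. Math.* **53** 225–235.

[15] Finet, Y., V. Drouin-Touchette. 2026. Separating comb inequalities is NP-hard. arXiv:2610.09065.

[16] Goemans, M. X. 1995. Worst-case comparison of valid inequalities for the TSP. *Math. Programming* **69** 335–349.

[17] Grigni, M., E. Koutsoupias, C. H. Papadimitriou. 1995. An approximation scheme for planar graph TSP. *Proc. 36th FOCS*, 640–645.

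[18] Grigoriev, A., H. L. Bodlaender. 2007. Algorithms for graphs embeddable with few crossings per edge. *Algorithmica* **49** 1–11.

[19] Grohe, M., D. Marx. 2009. On tree width, bramble size, and expansion. *J. Combin. Theory Ser. B* **99** 218–228.

[20] Har-Peled, S., K. Quanrud. 2017. Approximation algorithms for polynomial-expansion and low-density graphs. *SIAM J. Comput.* **46** 1712–1744.

[21] Hassidim, A., J. A. Kelner, H. N. Nguyen, K. Onak. 2009. Local graph partitions for approximation and testing. *Proc. 50th FOCS*, 22–31.

[22] Karpinski, M., R. Schmied. 2015. Approximation hardness of graphic TSP on cubic graphs. *RAIRO Oper. Res.* **49** 651–668.

[23] Klein, P. N. 2008. A linear-time approximation scheme for TSP in undirected planar graphs with edge-weights. *SIAM J. Comput.* **37** 1926–1952.

[24] Lipton, R. J., R. E. Tarjan. 1980. Applications of a planar separator theorem. *SIAM J. Comput.* **9** 615–627.

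[25] Miller, G. L., S.-H. Teng, W. Thurston, S. A. Vavasis. 1997. Separators for sphere-packings and nearest neighbor graphs. *J. ACM* **44** 1–29.

[26] Mitchell, J. S. B. 1999. Guillotine subdivisions approximate polygonal subdivisions. *SIAM J. Comput.* **28** 1298–1309.

[27] Naddef, D., G. Rinaldi. 2007. The symmetric traveling salesman polytope: New facets from the graphical relaxation. *Math. Oper. Res.* **32** 233–256.

[28] Romero, M., M. Wrochna, S. Živný. 2019. Pliability and approximating Max-CSPs. arXiv:1911.03204.

[29] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. 2026. arXiv:2612.35578.
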